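# Two-dimensional greedy randomized extended Kaczmarz methods with a rate free of the smallest singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a least-squares problem whose matrix has nonzero singular values $\sigma_1\ge\dots\ge\sigma_\rho$, the bound of Zhang, Xiao and Li for their two-dimensional greedy randomized extended Kaczmarz method is of order $\|A\|_F^2/\sigma_\rho^2$ iterations per digit. We give a method that also uses two rows and two columns per iteration. For any $p<\rho$ and a suitable cycle length, it reaches relative accuracy $\varepsilon$ in mean square within
$$O\Big(\sqrt\rho\,\frac{\|A\|_F}{\sigma_{\rho-p}}\Big[(p+1)\log\frac{\sigma_1}{\sigma_\rho}+\log\frac2\varepsilon\Big]\Big)$$
iterations. The number of stored vectors is proportional to the bracket. The $p$ smallest singular values thus enter only logarithmically, and their singular vectors need not be known. No rule for projecting onto two rows and two columns can achieve this by itself. The proof rests on a determinant inequality that takes the place of the polynomial argument for Krylov methods and applies to nonlinear, random iterations.

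**Key words.** Extended Kaczmarz method; Two-dimensional projection; Greedy selection; Nearly singular systems; Acceleration

**MSC codes.** 65F10; 65F20; 68W20

## 1. Introduction

Given $A\in\mathbb C^{m\times n}$ and $b\in\mathbb C^m$, we seek the least-norm solution $x_\star=A^\dagger b$ of
$$\min_{x\in\mathbb C^n}\|b-Ax\|_2. \tag{1.1}$$
The system may be inconsistent and rank deficient. Let $\rho$ be the rank of $A$, and let $\sigma_1\ge\dots\ge\sigma_\rho>0$ be its nonzero singular values.

The randomized extended Kaczmarz (REK) method of Zouzias and Freris [2] couples a column iteration for $A^*z=0$ with a row iteration for $Ax=b-z$. Du [3] sharpened its analysis, Wu [4] gave a two-subspace version, and Petra and Popa [5] studied maximal-residual selection. Zhang, Xiao and Li [1] combined two-dimensional projections with the greedy rule of Bai and Wu [6]. Their main theorem [1, §2.3] states that the resulting method, TGREK, satisfies
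$$\mathbb E\|x_k-x_\star\|_2^2\le C\gamma^{\lfloor k/2\rfloor}\|x_\star\|_2^2,\qquad\text{where}\quad \frac{\sigma_\rho^2}{\|A\|_F^2}\le1-\gamma\le\frac{3\sigma_\rho^2}{\|A\|_F^2}. \tag{1.2}$$

Momentum lowers the number of iterations per digit to order $\sqrt m\,\|A\|_F/\sigma_\rho$, or $\sum_i\|A^{(i)}\|_2/\sigma_\rho$ [7, 8, 9]. Semi-greedy accelerated methods appear in [10, 11]. For full column rank, Agarwal et al. [12] used leverage scores to replace $\sqrt m$ by $\sqrt n$, up to logarithms. Xie, Qi and Han [13] accelerated a row method for general inconsistent systems, and Dereziński et al. [14] removed the influence of large outlying singular values. All these bounds are at least proportional to $1/\sigma_\rho$.

Ke and Luo [15] treat nearly singular systems by a correction on an approximate kernel, which is an input of their algorithm. Conjugate gradients need no such input and pay only a logarithm for each small outlier [16]. That proof uses polynomials in a fixed matrix, so it does not apply to greedy or random steps.

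We prove a bound of the latter kind for greedy extended Kaczmarz methods. For a threshold $\tau\in[\sigma_\rho,\sigma_1]$, put
$$\kappa=\frac{\sigma_1}{\sigma_\rho},\qquad \kappa_\tau=\frac{\|A\|_F}{\tau},\qquad \Omega_\tau=\prod_{i\le\rho:\ \sigma_i<\tau}\frac{\tau}{\sigma_i}.$$
Our method needs
$$O\big(\sqrt\rho\,\kappa_\tau\log(2\kappa\Omega_\tau/\varepsilon)\big) \tag{1.3}$$
iterations. For $\tau=\sigma_{\rho-p}$ we have $\Omega_\tau\le\kappa^p$, which gives the count in the abstract. Since $\sqrt\rho\le\|A\|_F/\sigma_\rho$, even the choice $p=0$ is never worse per digit, in order, than (1.2). The method has to differ from TGREK, because Example 3.1 shows that the factor $\sigma_\rho^{-2}$ is unavoidable for every method in [1].

Several ingredients are borrowed.

- Pairing a greedy index with a random one comes from [10, 11].
- Keeping the residual orthogonal to a sum of past residuals is Nemirovski's idea [17].
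- Projecting onto accumulated corrections is the device of variable-preconditioner methods [18] and of Rieger's Gearhart–Koshy acceleration of Kaczmarz sweeps [19].
- Comparing a trace with a determinant is familiar from quasi-Newton theory [20].

To our knowledge, Lemma 2.2 and the bound (1.3) are new. No result of [1] is used in the proofs.

Section 2 presents the methods and their convergence theorems. Section 3 gives a lower bound and compares estimates, and Section 4 concludes. The two lemmas are proved in the appendices.

We work in exact arithmetic and assume that $A$ has no zero row or column. We write $\|\cdot\|$ for the Euclidean norm, $B^{(i)}$ for a row of $B$, $e_i$ for a coordinate vector, $\mathcal R(B)$ for the range, and $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$.

For $B\in\{A,A^*\}$, let $M_B$ be the operator on $\mathcal R(B^*)$ obtained from $B^*B$ by replacing each eigenvalue $\sigma_i^2$ by $\min\{1,\sigma_i^2/\tau^2\}$. The norm $|f|_B=(f^*M_Bf)^{1/2}$ on $\mathcal R(B^*)$ satisfies
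$$\frac{\sigma_\rho}{\tau}\|f\|\le|f|_B\le\min\Big\{\|f\|,\frac{\|Bf\|}{\tau}\Big\},\qquad\text{and}\qquad \det M_B=\Omega_\tau^{-2}. \tag{1.4}$$

## 2. Aggregated two-dimensional extended Kaczmarz-type methods

We first construct a cycle of two-dimensional steps whose progress is controlled by the norm $|\cdot|_B$. We then combine cycles to solve (1.1), and finally give a variant that does not track the residual.

### 2.1. Two-dimensional greedy randomized cycle

Let $B\in\{A,A^*\}$, $c\in\mathcal R(B)$ and $y=B^\dagger c$. A Petrov–Galerkin step with constraint space $\mathcal L_k$ is
$$\xi_{k+1}\in\xi_k+B^*\mathcal L_k,\qquad c-B\xi_{k+1}\perp\mathcal L_k. \tag{2.1}$$
Equivalently, $\xi_{k+1}$ is the point of $\xi_k+B^*\mathcal L_k$ nearest to $y$. With $r_k=c-B\xi_k$, we call the step *greedy* if $\mathcal L_k$ contains some $e_i$ with
$$\frac{|r_k^{(i)}|^2}{\|B^{(i)}\|^2}\ge\frac{\|r_k\|^2}{\|B\|_F^2}. \tag{2.2}$$
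An index maximizing the left side satisfies (2.2), and so does every index in the greedy set of [1, 6]. Hence the steps of the methods TGRK and TSRK of [1] are greedy.

**Algorithm 2.1** (Two-dimensional greedy randomized cycle).

*Input:* $B$, $c$, a point $\xi_0\in\mathcal R(B^*)$ and a length $L$. Set $v_0=0$. For $k=0,\dots,L-1$:

1. If $r_k=0$, keep $\xi_k$ and $v_k$ and skip lines 2–4.
2. Select an index $i$ satisfying (2.2).
3. Draw an index $i'$ with probability $|r_k^{(i')}|^2/\|r_k\|^2$, and set
$$v_{k+1}=v_k+\frac{\|r_k\|^2}{\overline{r_k^{(i')}}}\,e_{i'}.$$
4. Perform (2.1) with $\mathcal L_k=\operatorname{span}\{e_i,v_{k+1}\}$.

*Output:* $\mathcal S=\operatorname{span}\{\xi_L-\xi_0,\ \bar\xi-\xi_0\}$, where $\bar\xi=L^{-1}\sum_{k<L}\xi_k$.

The following lemma is proved in Appendix A.

**Lemma 2.1.** *Let $\tau\in[\sigma_\rho,\sigma_1]$, and consider the inequality*
$$|y-\xi_0|_B\le\beta\,\|P_{\mathcal S}(y-\xi_0)\|. \tag{2.3}$$

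*(a) If $\mathcal S$ is formed as above from any $L$ greedy steps, then (2.3) holds with $\beta=2+\kappa_\tau/\sqrt L$.*

*(b) For Algorithm 2.1, (2.3) holds with $\beta=2+4\sqrt\rho\,\kappa_\tau/L$ with probability at least $3/4$.*

### 2.2. Aggregated two-dimensional greedy randomized extended Kaczmarz method

The extended method retains the output of each cycle.

**Algorithm 2.2** (Aggregated TGREK).

*Input:* $A$, $b$, $L$. Set $x_0=0$, $z_0=b$, $\mathcal V_0=\{0\}$ and $\mathcal W_0=\{0\}$. For $j=0,1,\dots$:

1. Run a cycle with $B=A^*$, $c=A^*b$, $\xi_0=b-z_j$. Add its output to $\mathcal W_j$ to obtain $\mathcal W_{j+1}$.
2. Run a cycle with $B=A$, $c=b-z_j$, $\xi_0=x_j$. Add its output to $\mathcal V_j$ to obtain $\mathcal V_{j+1}$.
3. Set $z_{j+1}=b-P_{\mathcal W_{j+1}}b$ and $x_{j+1}=P_{\mathcal V_{j+1}}A^\dagger(b-z_{j+1})$.

By induction, $\mathcal W_j\subseteq\mathcal R(A)$ and $\mathcal V_j\subseteq\mathcal R(A^*)$, so both cycles receive admissible inputs. As in [1], an *iteration* is one row step together with one column step. Thus $x_J$ is reached after $JL$ iterations.

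Line 3 does not require $A^\dagger$. Each vector of $\mathcal V_j$ is generated in the form $A^*t$, and $(A^*t)^*A^\dagger c=t^*c$ for $c\in\mathcal R(A)$.

To implement the method, carry each vector $B^*t$ together with $t$ and $BB^*t$. A step then uses two rows of $B$, the two matching columns of $BB^*$, and $O(m+n)$ further operations. This is also the cost of a TGREK step with the residual recurrence of [1, Appendix B]. Updating orthonormal bases and performing line 3 costs $O(\min\{j+1,\rho\}(m+n))$ operations once per cycle. Reaching $x_J$ requires storing $O(J)$ vectors.

The next lemma turns (2.3) into a convergence rate. Its proof is in Appendix B.

**Lemma 2.2.** *Let $M$ be a Hermitian operator on a finite-dimensional Hilbert space with $0\prec M\preceq I$, and let $0<\lambda\le1$. Suppose that $f_0,\dots,f_N$ satisfy*
$$f_j^*(f_i-f_j)=0\quad(i\le j),\qquad \|f_j\|^2-\|f_{j+1}\|^2\ge\lambda f_j^*Mf_j\quad(j<N). \tag{2.4}$$
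*Then*
$$\|f_N\|\le\frac{e^{-\lambda N/4}}{\det M}\,\|f_0\|.$$

Iterating the second condition of (2.4) alone would put the smallest eigenvalue of $M$ in the exponent. The orthogonality condition moves it into the prefactor.

**Theorem 2.3.** *Let $L\ge1$, $J\ge0$ and $\tau\in[\sigma_\rho,\sigma_1]$ be arbitrary.*

*(a) With $\beta=2+\kappa_\tau/\sqrt L$, every run of Algorithm 2.2 satisfies*
$$\|x_J-x_\star\|\le16\beta\kappa^2\Omega_\tau^4\;e^{-J/(5\beta^2)}\,\|x_\star\|.$$
*This remains true if the cycles consist of any other greedy steps, in particular those of [1].*

*(b) With $\beta=2+4\sqrt\rho\,\kappa_\tau/L$, Algorithm 2.2 satisfies*
$$\mathbb E\|x_J-x_\star\|^2\le\big(16\beta\kappa^2\Omega_\tau^4\big)^2\,e^{-J/(6\beta^2)}\,\|x_\star\|^2.$$

*Proof.* Fix $\beta\ge2$. Call an index $j$ *good* if (2.3) holds for both cycles at stage $j$. Let $N$ be the number of good indices in $\{0,\dots,J-1\}$.

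Define
$$g_j=(I-P_{\mathcal W_j})Ax_\star,\qquad h_j=(I-P_{\mathcal V_j})x_\star,\qquad f_j=(h_j,\Lambda g_j),\qquad \Lambda=\frac{15\beta\tau}{\sigma_\rho^2}.$$
The subspaces are nested, so the vectors $f_j\in\mathcal R(A^*)\oplus\mathcal R(A)$ satisfy the first condition of (2.4).

Since $P_{\mathcal W_j}b=P_{\mathcal W_j}Ax_\star$, we have $b-z_j=Ax_\star-g_j$. The target of the row cycle is therefore $y_j=x_\star-A^\dagger g_j$, and $x_j=P_{\mathcal V_j}y_j$. It follows that
$$x_\star-x_j=h_j+P_{\mathcal V_j}A^\dagger g_j,\qquad y_j-x_j=h_j-(I-P_{\mathcal V_j})A^\dagger g_j. \tag{2.5}$$
The first sum is orthogonal, and $\Lambda\ge1/\sigma_\rho$. Using also $\tau\le\sigma_1$ and $\|Ax_\star\|\le\sigma_1\|x_\star\|$, we get
$$\|x_j-x_\star\|\le\|f_j\|,\qquad \|f_0\|\le16\beta\kappa^2\|x_\star\|. \tag{2.6}$$

Now let $j$ be good. The column cycle starts with error $g_j$, its output lies in $\mathcal W_{j+1}$, and $P_{\mathcal W_{j+1}}g_j=g_j-g_{j+1}$. Hence (2.3) gives
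$$|g_j|_{A^*}\le\beta\|g_j-g_{j+1}\|. \tag{2.7}$$
Together with (1.4), this yields
$$\eta_j:=\|A^\dagger g_j\|\le\frac{\tau}{\sigma_\rho^2}|g_j|_{A^*}\le\frac{\Lambda}{15}\|g_j-g_{j+1}\|\le\frac1{15}\|f_j-f_{j+1}\|.$$

For the row cycle, (2.3) gives $|y_j-x_j|_A\le\beta\|P_{\mathcal V_{j+1}}(y_j-x_j)\|$. By (2.5), $y_j-x_j$ is within distance $\eta_j$ of $h_j$. Since $P_{\mathcal V_{j+1}}h_j=h_j-h_{j+1}$ and $1+\beta\le3\beta/2$,
$$|h_j|_A\le\beta\|h_j-h_{j+1}\|+(1+\beta)\eta_j\le\beta\|h_j-h_{j+1}\|+\frac{\beta}{10}\|f_j-f_{j+1}\|. \tag{2.8}$$

Put $M=M_A\oplus M_{A^*}$, so that $\det M=\Omega_\tau^{-4}$. By (2.7), (2.8) and the triangle inequality in $\mathbb R^2$,
$$(f_j^*Mf_j)^{1/2}\le\tfrac{11}{10}\beta\,\|f_j-f_{j+1}\|.$$
Thus every good index satisfies
$$\|f_j\|^2-\|f_{j+1}\|^2=\|f_j-f_{j+1}\|^2\ge\lambda f_j^*Mf_j,\qquad\lambda=\frac4{5\beta^2}.$$

List the vectors $f_j$ with good $j<J$ in order, and append $f_J$. The norms $\|f_j\|$ are nonincreasing, so this subsequence satisfies (2.4). Lemma 2.2 and (2.6) now give
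$$\|x_J-x_\star\|\le16\beta\kappa^2\Omega_\tau^4\,e^{-N/(5\beta^2)}\|x_\star\|. \tag{2.9}$$

In case (a), Lemma 2.1(a) gives $N=J$, which proves the claim.

In case (b), Lemma 2.1(b) and a union bound show that each index is good with conditional probability at least $1/2$, given all earlier stages. With $a=2/(5\beta^2)\le1/10$, successive conditioning gives
$$\mathbb Ee^{-aN}\le\Big(\frac{1+e^{-a}}2\Big)^J\le e^{-(a/2-a^2/8)J}\le e^{-J/(6\beta^2)}.$$
Squaring (2.9) and taking expectations finishes the proof. ∎

**Corollary 2.4.** *Let $0<\varepsilon<1$, and take*
$$L=\lceil4\sqrt\rho\,\kappa_\tau\rceil,\qquad J=\big\lceil108\ln(48\kappa^2\Omega_\tau^4/\varepsilon)\big\rceil.$$
*Then $\mathbb E\|x_J-x_\star\|^2\le\varepsilon^2\|x_\star\|^2$, and the number of iterations is (1.3). With $L=\lceil\kappa_\tau^2\rceil$, the same $J$ and arbitrary greedy steps, $\|x_J-x_\star\|\le\varepsilon\|x_\star\|$ holds on every run.*

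*Proof.* In both cases the relevant $\beta$ in Theorem 2.3 is at most $3$. ∎

The threshold $\tau$ does not appear in Algorithm 2.2, so Theorem 2.3 holds for all thresholds at once, whatever $L$ is chosen. If $\tau=\sigma_{\rho-p}$ with $p\le15\rho/16$, then $\kappa_\tau^2\ge\rho-p$, and the first choice of $L$ in Corollary 2.4 is at least $\rho$. In that case line 3 does not change the order of the cost per iteration.

Greedy selection is essential in part (a). For $A=\operatorname{diag}(1,\delta)$, the sampling rule of REK needs about $\delta^{-2}$ draws to see the second row, and no projection onto past corrections can help before then.

### 2.3. Aggregated method without residual updates

Greedy steps need columns of $AA^*$ and $A^*A$. The proof of Theorem 2.3 uses only (2.3), so these columns can be avoided by changing the cycle.

We use the following result of Allen-Zhu, Qu, Richtárik and Yuan [9, Theorem 5.1]. Let $\varphi$ be $\mu$-strongly convex on $\mathbb R^d$, with coordinate smoothness constants $L_i$. After $O(\sum_i\sqrt{L_i/\mu})$ steps, their accelerated coordinate descent method started at $0$ returns $t$ with
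$$\mathbb E[\varphi(t)-\min\varphi]\le\tfrac18[\varphi(0)-\min\varphi]. \tag{2.10}$$
Each step uses one partial derivative and a bounded number of linear combinations of vectors.

**Algorithm 2.3** (Shifted cycle).

*Input:* $B$, $c$, $\xi_0$, $\tau$.

1. Compute $r=c-B\xi_0$.
2. Apply the method of [9], in the real and imaginary parts of $t$, to
$$\varphi(t)=\|B^*t\|^2+\tau^2\|t\|^2-2\operatorname{Re}t^*r,$$
for the number of steps that guarantees (2.10).

*Output:* $\mathcal S=\operatorname{span}\{B^*t\}$.

**Theorem 2.5.** *Let $\tau\in[\sigma_\rho,\sigma_1]$. If Algorithm 2.2 uses Algorithm 2.3 for its cycles, then*
$$\mathbb E\|x_J-x_\star\|^2\le\big(32\kappa^2\Omega_\tau^4\big)^2e^{-J/24}\|x_\star\|^2.$$
*Each stage costs $O\big((m+n)^2+(m+n)^{3/2}\kappa_\tau\big)$ operations, and no Gram matrix is formed.*

*Proof.* Let $f=y-\xi_0$, so that $r=Bf$. Then $\varphi(0)=0$ and
$$-\min\varphi=r^*(BB^*+\tau^2I)^{-1}r=f^*B^*B(B^*B+\tau^2I)^{-1}f\ge\tfrac12|f|_B^2.$$
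By (2.10) and Markov's inequality, $-\varphi(t)\ge-\frac12\min\varphi$ with probability at least $3/4$. On that event,
$$\|P_{\mathcal S}f\|^2\ge\|f\|^2-\|f-B^*t\|^2\ge-\varphi(t)\ge\tfrac14|f|_B^2.$$
This is (2.3) with $\beta=2$, and the proof of Theorem 2.3(b) gives the estimate.

Here $\mu=2\tau^2$ and $L_i=2(\|B^{(i)}\|^2+\tau^2)$. By Cauchy–Schwarz, a cycle has $O(m+n+\sqrt{m+n}\,\kappa_\tau)$ steps. Each costs $O(m+n)$ when the vectors are carried together with their images under $B^*$. The initial residuals and the projections cost $O((m+n)^2)$. ∎

For $m=n$, let $\bar\sigma=\|A\|_F/\sqrt n$. The total cost is then
$$O\big(n^2(1+\bar\sigma/\tau)\log(2\kappa\Omega_\tau/\varepsilon)\big).$$
This is the small-outlier bound for conjugate gradients on the dense normal equations [16], with $\sigma_1$ replaced by the root mean square singular value $\bar\sigma$.

## 3. Examples

Both examples are analytic. We report no numerical experiments.

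**Example 3.1** (A lower bound for all selection rules). Let $n\ge4$ and $0<\delta\le1/2$. Let $U$ be real orthogonal with first column $\mathbf 1/\sqrt n$, where $\mathbf 1$ is the vector of ones. Set
$$A=U\operatorname{diag}(\delta,1,\dots,1),\qquad x_\star=e_1,\qquad b=Ax_\star.$$
Consider any method that starts from $x_0=0$, $z_0=b$ and, in each iteration,

- projects $z_k$ onto the orthogonal complement of at most two columns, and
- projects $x_k$ onto the solution set of at most two equations of $Ax=b-z_k$.

This class contains the methods of [2, 4] and all the extended methods of [1]. We claim that, for every choice of indices,
$$\|x_k-x_\star\|\ge(1-2\delta^2)^k. \tag{3.1}$$

The columns of $A$ are orthogonal and $b$ is the first of them. So $z_k=b$ and $x_k=0$ until that column is selected, and $z_k=0$ from then on. At that moment $r=b-Ax_k=b$ has nonnegative entries.

We have $G=AA^*=I-\theta\mathbf 1\mathbf 1^T$ with $\theta=(1-\delta^2)/n$. A subsequent step on a row set $S$, $|S|\le2$, solves $G_{SS}t=r_S$ and gives $r^+=r-G_{:,S}\,t$. If $r\ge0$, then
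$$\mathbf 1^Tt=\frac{\mathbf 1^Tr_S}{1-\theta|S|}\in[0,\,2\cdot\mathbf 1^Tr].$$
The entries of $r^+$ vanish on $S$ and equal $r^{(i)}+\theta\mathbf 1^Tt$ elsewhere, so $r^+\ge0$. Since $\mathbf 1^TG=\delta^2\mathbf 1^T$,
$$\mathbf 1^Tr^+=\mathbf 1^Tr-\delta^2\mathbf 1^Tt\ge(1-2\delta^2)\,\mathbf 1^Tr.$$
Finally, $\mathbf 1^T(b-Ax)=\sqrt n\,\delta\,(1-x^{(1)})$. This proves (3.1).

Every such method therefore needs at least $1/(4\delta^2)$ iterations to halve the error. By Corollary 2.4 with $\tau=1$, Algorithm 2.2 does so in mean square with $O(n\log(1/\delta))$ iterations and $O(\log(1/\delta))$ stored vectors.

**Example 3.2** (A spread spectrum with one small outlier). Let $A$ be dense of order $n$, with $\sigma_i=\sqrt{n/i}$ for $i<n$ and $\sigma_n=n^{-2}$. Take $\varepsilon=1/n$ and $\tau=1$. Then $\|A\|_F^2=\Theta(n\log n)$ and $\Omega_\tau=n^2$. Up to logarithmic factors, the guarantees are as follows.

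| Method | Guarantee |
|---|---|
| TGREK, by (1.2) | $n^5$ iterations |
| Accelerated methods [7, 9, 12] | $n^3$ iterations |
| Algorithm 2.2, by Corollary 2.4 | $n$ iterations |
| Conjugate gradients, outlier bounds of [16] | $n^{7/3}$ operations |
| Shifted cycles, by Theorem 2.5 | $n^2$ operations |

The conjugate gradient entry treats $\sigma_n$ and the $\ell$ largest singular values as outliers, and minimizes $\ell+\sqrt{n/\ell}$ over $\ell$. Both new methods store $O(\log n)$ vectors here.

## 4. Conclusions

We have improved the convergence theorem (1.2) for two-dimensional greedy extended Kaczmarz methods in the following ways.

- With the greedy steps of [1] and one additional projection per cycle, $\sigma_\rho$ in the rate is replaced by $\sigma_{\rho-p}$, at the price of a logarithmic delay. This bound holds on every run.
- With Algorithm 2.1, the count per digit falls to order $\sqrt\rho\,\|A\|_F/\sigma_{\rho-p}$, without leverage scores or approximate singular vectors.
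- The same argument gives an operation count that requires no Gram matrix.
- No choice of two rows and two columns alone removes the factor $\sigma_\rho^{-2}$.

The constants have not been optimized, and we do not claim that the delay or the storage is optimal. Rounding errors remain to be analyzed.

## Appendix A. Proof of Lemma 2.1

Put $f=y-\xi_0$, $D=\|P_{\mathcal S}f\|^2$, $F=\|A\|_F^2$ and $s_k=\sum_{l<k}r_l$. We may assume $f\ne0$.

A greedy step is at least as good as the projection onto the single row in (2.2), so
$$\|y-\xi_{k+1}\|^2\le\|y-\xi_k\|^2-\|r_k\|^2/F.$$
Summing, and using $\xi_L-\xi_0\in\mathcal S$, we obtain
$$\sum_{k<L}\|r_k\|^2\le F\big(\|f\|^2-\|y-\xi_L\|^2\big)\le FD. \tag{A.1}$$

Let $w=\bar\xi-\xi_0\in\mathcal S$. By convexity, $\|f-w\|=\|y-\bar\xi\|\le\|f\|$. Hence
$$\|w\|^2\le2\operatorname{Re}w^*f=2\operatorname{Re}w^*P_{\mathcal S}f\le2\|w\|\sqrt D.$$
Since $B(y-\bar\xi)=s_L/L$, (1.4) gives
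$$|f|_B\le|w|_B+|y-\bar\xi|_B\le2\sqrt D+\frac{\|s_L\|}{L\tau}. \tag{A.2}$$

*Part (a).* By Cauchy–Schwarz and (A.1), $\|s_L\|^2\le LFD$. Substituting this in (A.2) proves the claim.

*Part (b).* Let $\Pi=P_{\mathcal R(B)}$ and $\hat r_k=v_{k+1}-v_k$. Write $\mathbb E_k$ for the expectation conditional on everything before the draw in line 3 of step $k$. Then $\mathbb E_k\hat r_k=r_k=\Pi r_k$, and
$$\mathbb E_k\|\Pi\hat r_k\|^2=\|r_k\|^2\sum_{i:\,r_k^{(i)}\ne0}\Pi_{ii}\le\rho\|r_k\|^2.$$
Moreover, $v_k^*r_k=0$, by $v_0=0$ and line 4. The cross terms therefore vanish in both of the following expansions:
$$\begin{aligned}
\mathbb E_k\|\Pi v_{k+1}\|^2&\le\|\Pi v_k\|^2+\rho\|r_k\|^2,\\
\mathbb E_k\|\Pi v_{k+1}-s_{k+1}\|^2&\le\|\Pi v_k-s_k\|^2+\rho\|r_k\|^2.
\end{aligned}\tag{A.3}$$

Set $D_*=|f|_B^2/\beta^2>0$. Let $T$ be the first $k<L$ with $\sum_{l\le k}\|r_l\|^2>FD_*$, and let $T=L$ if there is no such $k$. The event $\{T>k\}$ is determined before the draw of step $k$, and $\sum_{k<T}\|r_k\|^2\le FD_*$. Multiply (A.3) by the indicator of $\{T>k\}$, take expectations and sum over $k$. This gives
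$$\mathbb E\|s_T\|^2\le2\,\mathbb E\|\Pi v_T\|^2+2\,\mathbb E\|\Pi v_T-s_T\|^2\le4\rho FD_*.$$

If (2.3) fails, then $D<D_*$. In that case $T=L$ by (A.1), and (A.2) implies
$$\|s_T\|>(\beta-2)L\tau\sqrt{D_*}=4\sqrt{\rho FD_*}.$$
By Markov's inequality, this event has probability at most $1/4$. ∎

## Appendix B. Proof of Lemma 2.2

We may assume $N\ge1$ and $f_N\ne0$. Then every $f_j$ is nonzero. Put $q_j=f_j-f_{j+1}$. By (2.4), $q_j\perp f_i$ for all $i>j$, and
$$D_j:=\|q_j\|^2=\|f_j\|^2-\|f_{j+1}\|^2\ge\lambda f_j^*Mf_j>0.$$
For $t>0$, define
$$K_j=I+t\sum_{i=j}^{N-1}\frac{f_if_i^*}{D_i},\qquad \phi_j=f_j^*K_j^{-1}f_j\qquad(0\le j\le N).$$
Thus $K_N=I$, $\phi_N=\|f_N\|^2$ and $\phi_0\le\|f_0\|^2$. We bound $\det K_0$ from both sides.

*Lower bound.* Orthogonality gives $K_{j+1}q_j=q_j$, and hence
$$f_j^*K_{j+1}^{-1}f_j=D_j+\phi_{j+1}.$$
Let $u_j=\phi_{j+1}/D_j>0$. The rank-one update formulas for the determinant and the inverse yield
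$$a_j:=\frac{\det K_j}{\det K_{j+1}}=1+t+tu_j,\qquad \phi_j=\frac{D_j+\phi_{j+1}}{a_j}.$$
By Cauchy–Schwarz,
$$a_j^2\,\frac{\phi_j}{\phi_{j+1}}=(1+t+tu_j)\Big(1+\frac1{u_j}\Big)\ge\big(\sqrt{1+t}+\sqrt t\big)^2.$$
Multiplying over $j<N$ and taking square roots, we get
$$\det K_0\ge\big(\sqrt{1+t}+\sqrt t\big)^N\,\frac{\|f_N\|}{\|f_0\|}. \tag{B.1}$$

*Upper bound.* The operator
$$S=t\sum_{j<N}\frac{M^{1/2}f_jf_j^*M^{1/2}}{D_j}$$
is positive semidefinite, has rank at most $N$, and has trace at most $Nt/\lambda$. Since $M\preceq I$, the arithmetic–geometric mean inequality gives
$$\det M\,\det K_0=\det(M+S)\le\det(I+S)\le(1+t/\lambda)^N. \tag{B.2}$$

Combining (B.1) and (B.2),
$$\|f_N\|\le\frac1{\det M}\left(\frac{1+t/\lambda}{\sqrt{1+t}+\sqrt t}\right)^N\|f_0\|.$$
Take $t=\lambda^2/4$. For $0<\lambda\le1$, the logarithm of the quotient in parentheses is
$$\ln\Big(1+\frac\lambda4\Big)-\operatorname{arsinh}\frac\lambda2\le\Big(\frac\lambda4-\frac{\lambda^2}{32}+\frac{\lambda^3}{192}\Big)-\Big(\frac\lambda2-\frac{\lambda^3}{48}\Big)\le-\frac\lambda4.$$
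This proves the lemma. ∎
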